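# Can Speed Replace the Lipschitz Constant? Projected Neural ODEs on Euclidean and Spherical Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi et al. (2026) proved that projected neural ODEs approximate every measurable self-map of a compact manifold with boundary in $L^2$. Their construction gives no bound on the Lipschitz constant of the vector field. Their stability estimate leaves open whether high speed against a curved constraint can do the same work. We settle this for all smooth compact domains in $\mathbb R^d$ and $S^d$, $d\ge2$. On a Euclidean domain it cannot: there are smooth targets for which accuracy $\varepsilon$ requires a Lipschitz constant of order $\log(1/\varepsilon)$ at every speed, and this order suffices. The proof shows that once one interior trajectory touches the boundary, a quantifiable amount of information is lost. On a spherical cap, in contrast, vector fields that are constant in space are already universal. In general, a spherical domain admits universal approximation at a fixed Lipschitz constant exactly when it can be isotoped within itself into a small ball. Thus $S^2$ with $k$ holes has this property if and only if $k=1$.

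## 1 Introduction

Bounding the Lipschitz constant of each residual block is a common way to make a network stable. For an unconstrained neural ODE, the cost is well understood: a field with Lipschitz constant $\mathscr L$ changes distances by a factor of at most $e^{\mathscr LT}$ in time $T$.

Projection onto a constraint set invalidates this bound in both directions. Trajectories can merge at the boundary, and they can separate along it. Accordingly, the stability estimate of Elamvazhuthi et al. (2026, Proposition 2.2) involves $\mathscr L+U/\alpha$, where $U$ bounds the speed and $\alpha$ is the reach. The second term is necessary. A constant field of speed $U$, pressing on a circular obstacle of radius $\alpha$, induces the motion $\dot\theta=(U/\alpha)\sin\theta$ near the point where it meets the obstacle head-on.

A large bias raises $U$ without changing $\mathscr L$. We therefore ask: *does universal approximation by projected neural ODEs survive when the Lipschitz constant is fixed and only the speed may grow?*

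**Problem formulation.** Let $d\ge2$. A *domain* is a compact, connected, smooth $d$-dimensional submanifold $M$, possibly with boundary, of $\mathbb R^d$ or of the unit sphere $S^d\subset\mathbb R^{d+1}$. The ambient dimension is denoted by $D\in\{d,d+1\}$. Consider
$$\dot x(t)=P_{T_M(x(t))}F(t,x(t)),\qquad t\in[0,T],\tag{1}$$
where $P_{T_M(x)}$ projects onto the tangent cone and $F:[0,T]\times M\to\mathbb R^D$ is continuous apart from finitely many jumps in $t$. Write $\Phi_F$ for the endpoint map.

We say that $F$ has *budget* $\Lambda$ if every $F(t,\cdot)$ is $\mathscr L$-Lipschitz on $M$ and $\mathscr LT\le\Lambda$. No bound on $\|F\|_\infty$ is prescribed. Budget zero means that $F(t,x)=u(t)$ is a pure bias. For measurable $\Psi:M\to M$, set
$$E_\Psi(\Lambda)=\inf\{d_{L^2_\mu}(\Phi_F,\Psi):F\text{ has budget }\Lambda\}.$$
A budget is *universal* if $E_\Psi(\Lambda)=0$ for every such $\Psi$.

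**Contributions.**

**(1) The cost of touching the boundary.** On any compact set of positive reach, if an interior trajectory reaches the boundary, then no readout can recover the nearby inputs accurately. The bound does not depend on the speed (Theorem 2.1).

**(2) A lower bound of the correct order.** On every Euclidean domain, and on every spherical domain that cannot be shrunk within itself, there are smooth targets with $E_\Psi(\Lambda)=e^{-\Theta(\Lambda)}$ (Theorem 2.3 and Proposition 2.4).

**(3) Universality in all remaining cases.** Every other spherical domain has a finite universal budget. On a cap, budget zero is universal (Theorem 3.1).

| Domain | Best error at budget $\Lambda$ |
|---|---|
| Disk, or any other Euclidean domain | $e^{-\Theta(\Lambda)}$ for some smooth targets |
| $S^2$ | $e^{-\Theta(\Lambda)}$ for some smooth targets |
| $S^2$ with one round hole | $0$ for all targets, already at $\Lambda=0$ |
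| $S^2$ with one hole of any smooth shape | $0$ for all targets once $\Lambda\ge\Lambda_0(M)$ |
| $S^2$ with two or more holes | $e^{-\Theta(\Lambda)}$ for some smooth targets |

The disk, the sphere, and the sphere with one round hole all appear in the experiments of Elamvazhuthi et al. (2026).

**Related work and comparison.** The closest results are Theorem 2.3 and Corollary 2.4 of Elamvazhuthi et al. (2026), which give $E_\Psi(\Lambda)\to0$ without a rate. They extend work of Brenier and Gangbo (2003) and Ruiz-Balet and Zuazua (2023). Our constructions keep their scheme of first contracting cells and then transporting them.

Agrachev and Sarychev (2020) and Elamvazhuthi et al. (2023) obtain approximation on manifolds from controllability, with no constraint on the budget. Obstacles have been used to rearrange finitely many particles driven by a common input (Becker et al., 2013). For invertible models, obstructions based on bi-Lipschitz constants are standard; see, for example, Cornish et al. (2020). They do not apply directly to (1), whose endpoint maps are neither injective nor uniformly Lipschitz at a fixed budget.

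Equation (1) is a perturbed sweeping process (Moreau, 1977), and we borrow two estimates from that subject and from reflected diffusions. An interior ball bounds the total reaction of the boundary (Tanaka, 1979; Monteiro Marques, 1993). That reaction in turn controls the separation of trajectories (Lions and Sznitman, 1984). We combine these with a degree argument and a volume estimate to obtain an approximation lower bound. We know of no earlier version of Theorems 2.1, 2.3 or 3.1.

**Notation.** We write $\mu$ for Riemannian volume and $d_{L^2_\mu}$ for the $L^2$ distance formed from the intrinsic metric of $M$, which dominates the Euclidean distance. Lebesgue measure is $|\cdot|$, and Hausdorff measure is $\mathcal H^{d-1}$. The trajectory starting at $x$ is $x(t)$. Positive constants $c,C$ may change from line to line and never depend on $F$ or $\Lambda$.

## 2 Lower Bounds Independent of the Speed

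If $M$ has reach at least $\alpha$, then (1) has unique solutions, which depend continuously on the initial point. They satisfy $\dot x=F(t,x)-\xi$, where
$$\langle\xi,w-x\rangle\le\frac{\|\xi\|}{2\alpha}\|w-x\|^2\qquad\text{for all }w\in M.\tag{2}$$
See Hauswirth et al. (2021) and Elamvazhuthi et al. (2026, Section 2). Every boundary point of $M$ also lies on the boundary of an open ball of radius $\alpha$ disjoint from $M$ (Federer, 1959).

Our first result needs no smoothness of $M$.

**Theorem 2.1.** *Let $M\subset\mathbb R^d$ be compact with reach at least $\alpha$. Let $F$ have budget $\Lambda$, and put $K=e^{\sqrt d\,\Lambda}$. Suppose that $\overline B(z,4r)\subset M$ and $0<r\le\alpha/(36K^3)$. If some trajectory starting in $\overline B(z,r)$ meets $\partial M$, then every Borel map $g:M\to\mathbb R^d$ satisfies*
$$\int_{B(z,4r)}\|g(\Phi_F(x))-x\|^2\,dx\ge c_d\,K^{-4d-2}r^{d+2}.$$

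**Proof sketch.** Stop the flow when $\overline B(z,r)$ first touches the boundary. Until then, its image supplies an interior ball, which bounds the total reaction on all nearby trajectories regardless of speed. By that time, a definite volume of nearby points has been pushed by the boundary. Each of these points has merged with a point on every surrounding sphere of radius between $3r$ and $4r$. No set of small volume can meet all these merged pairs. Appendix A.1 gives the details.

One consequence is that the expansion rate $U/\alpha$ is of no use for injective targets.

**Corollary 2.2.** *Let $M\subset\mathbb R^d$ be compact with positive reach. If a continuous injection $\Psi:M\to M$ is an $L^2$ limit of endpoint maps of budget $\Lambda$, then*
$$e^{-\Lambda}\|x-y\|\le\|\Psi(x)-\Psi(y)\|\le e^{\Lambda}\|x-y\|\qquad(x,y\in\operatorname{int}M).$$

*Proof.* Pass to a sequence $\Phi_{F_n}\to\Psi$ almost everywhere, and let $g$ be a bounded continuous extension of $\Psi^{-1}$. Then $g\circ\Phi_{F_n}\to\mathrm{id}$ in $L^2$. By Theorem 2.1, the trajectories of any two fixed interior points avoid $\partial M$ for large $n$. Grönwall's inequality gives the claim for almost all $x,y$, and continuity gives it for all. ∎

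To state the main lower bound we need two definitions.

A *fold* is a smooth map $\Psi:M\to M$ that equals the identity near $\partial M$ and takes the same value at two distinct interior points where its derivative is invertible. Every domain has folds, obtained by changing the identity inside one small ball.

A domain is *shrinkable* if, for every nonempty open $W\subset M$, there is a smooth isotopy of embeddings $h_t:M\to M$ with $h_0=\mathrm{id}$ and $h_1(M)\subset W$. Domains diffeomorphic to a closed ball are shrinkable, and shrinkable domains are contractible.

**Theorem 2.3.** *Let $M$ be any domain in $\mathbb R^d$, or a domain in $S^d$ that is not shrinkable. For every fold $\Psi$ there is $c>0$ such that*
$$E_\Psi(\Lambda)\ge c\,e^{-C_d\Lambda}\qquad\text{for all }\Lambda\ge0,$$
*where $C_d$ depends only on $d$.*

The proof is in Appendix A.2. The next result, proved in Appendix A.3, shows that the exponential form is correct.

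**Proposition 2.4.** *For every domain $M$ and every Lipschitz map $\Psi:M\to M$, there are $c,C>0$ with $E_\Psi(\Lambda)\le Ce^{-c\Lambda}$ for all $\Lambda\ge0$.*

## 3 Universality at a Fixed Lipschitz Constant

Theorem 2.3 leaves only the shrinkable spherical domains. On these its conclusion fails completely.

**Theorem 3.1.** *Every shrinkable domain in $S^d$ has a finite universal budget. If $M$ is a closed spherical cap of any radius in $(0,\pi)$, then budget zero is universal: the endpoint maps of*
$$\dot x=P_{T_M(x)}u(t),\qquad u:[0,T]\to\mathbb R^{d+1}\text{ piecewise constant},$$
*are $L^2$-dense in the measurable maps $M\to M$.*

**Proof sketch.** Away from the boundary, biases move the data by Möbius transformations. Seen from the data, it is the obstacle $S^d\setminus M$ that moves, and it can change size as well as position. We cover most of the input mass by disjoint balls and make the obstacle small enough to pass between them. Repeated shallow pushes then compress each ball and carry it to its target. In Euclidean space biases only translate the obstacle, so this mechanism is unavailable. The full proof is in Appendix A.4.

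**Corollary 3.2.** *A domain has a finite universal budget if and only if it is spherical and shrinkable. For $d\in\{2,3\}$, this means that it lies in $S^d$ and is diffeomorphic to a closed ball.*

*Proof.* Combine Theorems 2.3 and 3.1. A compact contractible surface is a disk. A contractible domain in $S^3$ is bounded by a smooth $2$-sphere, so it is a ball by Alexander's theorem. ∎

The constructions use time changes, which leave endpoint maps unchanged because projection onto a cone is positively homogeneous. Stages of budgets $\Lambda_1$ and $\Lambda_2$ can therefore be concatenated within any budget greater than $\Lambda_1+\Lambda_2$, and within budget zero if both vanish.

In the same way, our piecewise smooth fields can be made smooth in time at an arbitrarily small extra cost. The stability estimate of Elamvazhuthi et al. (2026) then transfers Theorem 3.1 to any $C^1$-dense class of neural fields, at any slightly larger budget. The lower bounds hold for every parameterization.

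## 4 Conclusion

On Euclidean and spherical domains, we determined exactly when the $L^2$ universality of projected neural ODEs holds at a fixed Lipschitz constant. When it does not, the budget needed to approximate a fold to accuracy $\varepsilon$ has order $\log(1/\varepsilon)$. We have not matched the constants in the exponents, found the least universal budget of a general shrinkable domain, or estimated the speed that Theorem 3.1 requires.

**Broader Impact Statement.** The results are mathematical. They show that a Lipschitz bound on the vector field alone need not certify robustness of a projected model.

## References

- A. Agrachev and Yu. Sachkov (2004). *Control Theory from the Geometric Viewpoint.* Springer.
- A. Agrachev and A. Sarychev (2020). Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
- A. Becker, E. Demaine, S. Fekete, G. Habibi and J. McLurkin (2013). Reconfiguring massive particle swarms with limited, global control. *ALGOSENSORS.*
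- Y. Brenier and W. Gangbo (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE* 16.
- R. Cornish, A. Caterini, G. Deligiannidis and A. Doucet (2020). Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML.*
- K. Elamvazhuthi, S. Biswal, K. Rosenblum, A. Katyal, T. Qu, G. Ma and R. Sonthalia (2026). Geometry-preserving neural architectures on manifolds with boundary. arXiv:2602.03082.
- K. Elamvazhuthi, X. Zhang, S. Oymak and F. Pasqualetti (2023). Learning on manifolds: universal approximations properties using geometric controllability conditions for neural ODEs. arXiv:2305.08849.
- J.-H. Eschenburg and A.-L. Mare (2002). Steepest descent on real flag manifolds. arXiv:math/0208018.
- H. Federer (1959). Curvature measures. *Trans. AMS* 93.
- A. Hauswirth, S. Bolognani and F. Dörfler (2021). Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization. *SIAM J. Control Optim.* 59.
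- P.-L. Lions and A.-S. Sznitman (1984). Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.* 37.
- M. Monteiro Marques (1993). *Differential Inclusions in Nonsmooth Mechanical Problems.* Birkhäuser.
- J.-J. Moreau (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26.
- S. Park, C. Yun, J. Lee and J. Shin (2021). Minimum width for universal approximation. *ICLR.*
- D. Ruiz-Balet and E. Zuazua (2023). Neural ODE control for classification, approximation, and transport. *SIAM Review* 65.
- H. Tanaka (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9.

## A Proofs

### A.1 Proof of Theorem 2.1

We prove a version for moving constraint sets, which will also handle the sphere.

Let $V$ be a vector field on $[0,T]\times\mathbb R^d$, piecewise continuous in time and locally Lipschitz in space, whose flow maps $\Theta_t$ are homeomorphisms of $\mathbb R^d$. Assume that
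$$|\langle V(t,x)-V(t,y),x-y\rangle|\le L\|x-y\|^2.\tag{3}$$
Then $\Theta_t$ is $e^{Lt}$-bi-Lipschitz. Fix $K\ge e^{LT}$.

**Lemma A.1.** *Let $M_t\subset\mathbb R^d$ be closed sets, and let $B=\overline B(z,4r)$ with $0<r\le\alpha/(36K^3)$. Assume the following.*

1. *Each $y\in B$ starts an absolutely continuous curve $y(t)\in M_t$ with $\dot y=V(t,y)-\xi_y$, where $\xi_y(t)$ satisfies (2) at $y(t)$ for the set $M_t$, for almost every $t$.*
2. *$\Theta_t(\overline B(z,r))\subset M_t$ for all $t\in[0,T]$.*
3. *For some $x_0\in\overline B(z,r)$, the point $\Theta_T(x_0)$ lies on the boundary of an open ball of radius $\alpha$ disjoint from $M_T$.*

*Let $A\subset B$ be measurable and contain at least one point of every pair $x,y\in B$ with $x(T)=y(T)$ and $\|x-y\|\ge r$. Then $|A|\ge c_dK^{-4d-2}r^d$.*

*Proof.* **Step 1: the total reaction.** Put $\sigma=r/K$. By assumption 2, $\overline B(\Theta_t(z),\sigma)\subset M_t$. Fix $y\in B$ and let $v(t)=y(t)-\Theta_t(z)$.

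Suppose that $\|v\|\le5Kr$ and $\xi_y\ne0$. Applying (2) with $w=\Theta_t(z)+\sigma\xi_y/\|\xi_y\|$ gives
$$\sigma\|\xi_y\|-\langle\xi_y,v\rangle\le\frac{(6Kr)^2}{2\alpha}\|\xi_y\|\le\frac\sigma2\|\xi_y\|.$$
Hence, as long as $\|v\|\le5Kr$,
$$\frac d{dt}\|v\|^2\le2L\|v\|^2-\sigma\|\xi_y\|.$$
Integrating,
$$e^{-2Lt}\|v(t)\|^2+\sigma\int_0^te^{-2Ls}\|\xi_y\|\,ds\le16r^2.$$
In particular $\|v\|\le4Kr$, so the estimate persists on all of $[0,T]$. It follows that
$$\int_0^T\|\xi_y\|\,dt\le16K^3r\le\tfrac49\alpha.\tag{4}$$

**Step 2: trajectories relative to the free flow.** For $y,y'\in B$, (2) and (3) give
$$\frac12\frac d{dt}\|y(t)-y'(t)\|^2\le\Big(L+\frac{\|\xi_y\|+\|\xi_{y'}\|}{2\alpha}\Big)\|y(t)-y'(t)\|^2.$$
Thus trajectories that meet stay together. By (4), we also have $\|y(t)-y'(t)\|\le2K\|y-y'\|$. Setting $\hat y(t)=\Theta_t^{-1}(y(t))$, we obtain
$$\|\hat y(t)-\hat y'(t)\|\le2K^2\|y-y'\|.\tag{5}$$

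For $s\le t$, compare $y(\cdot)$ with the free trajectory that agrees with it at time $t$. By (3) and Grönwall's inequality backward in time, their distance at time $s$ is at most $e^{L(t-s)}\int_s^t\|\xi_y\|$. Applying $\Theta_s^{-1}$ gives
$$\|\hat y(t)-\hat y(s)\|\le K\int_s^t\|\xi_y\|.\tag{6}$$
Each curve $\hat y$ therefore has length at most $16K^4r$, and $(t,y)\mapsto\hat y(t)$ is continuous.

For $E\subset B$, let $\operatorname{Sw}(E)=\{\hat y(t):y\in E,\ t\in[0,T]\}$ be the set that $E$ sweeps. If $\operatorname{diam}E\le\delta\le r$, then (5) and the length bound show that $\operatorname{Sw}(E)$ is covered by at most $17K^2r/\delta$ closed balls of radius $3K^2\delta$. Summing over fine covers of an arbitrary $E$ yields, for outer measure,
$$|\operatorname{Sw}(E)|\le C_dK^{2d+2}\,r\,\mathcal H^{d-1}(E).\tag{7}$$

**Step 3: many points are displaced.** Let
$$Z=\{x\in\overline B(z,2r):\Theta_T(x)\notin M_T\}.$$
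By assumption 3, there is an open ball of radius $\sigma/2$ that misses $M_T$ and has $\Theta_T(x_0)$ on its boundary. Its preimage under $\Theta_T$ lies within $K\sigma=r$ of $x_0$ and contains a ball of radius $\sigma/(2K)$. Hence
$$|Z|\ge c_dK^{-2d}r^d.\tag{8}$$

**Step 4: displaced points merge with distant points.** Fix $x\in Z$ and $\rho\in[3r,4r]$. Let $\tau$ be the largest time such that $\hat x\equiv x$ on $[0,\tau]$. Since $x(T)\in M_T$, we have $\tau<T$. We claim that $\hat y(t)=x$ for some $y\in\partial B(z,\rho)$ and some $t\le\tau$.

Suppose not. By compactness, there are an open ball $N\subset B(z,\rho)$ about $x$ and a time $\tau'>\tau$ such that $\hat y(t)\notin N$ for all $y\in\partial B(z,\rho)$ and $t\le\tau'$. The maps $y\mapsto\hat y(t)$ on $\overline B(z,\rho)$ start at the identity, so they have degree one over every point of $N$ for $t\le\tau'$. Their images thus contain $N$, which gives $\Theta_t(N)\subset M_t$.

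For $t$ slightly larger than $\tau$ we have $\hat x(t)\in N$, so $x(t)$ is interior to $M_t$. There (2) forces $\xi_x=0$. By (6), $\hat x$ stays constant beyond $\tau$, a contradiction.

For the point $y$ given by the claim, $y(t)=x(t)$. Hence $y(T)=x(T)$, while $\|x-y\|\ge r$.

**Step 5: the volume of $A$.** Choose $\rho\in[3r,4r]$ so that $E=A\cap\partial B(z,\rho)$ satisfies $\mathcal H^{d-1}(E)\le|A|/r$. If $x\in Z\setminus A$, its partner from Step 4 belongs to $E$. Thus $Z\subset A\cup\operatorname{Sw}(E)$. By (7) and (8),
$$c_dK^{-2d}r^d\le(1+C_dK^{2d+2})|A|.\qquad∎$$

*Proof of Theorem 2.1.* Extend the components of $F$ by
$$F_i(t,x)=\min_{y\in M}\big(F_i(t,y)+\mathscr L\|x-y\|\big).\tag{9}$$
The extension satisfies (3) with $L=\sqrt d\,\mathscr L$. Let $\Theta_t$ be its flow.

Free and projected trajectories agree until they reach $\partial M$. There is therefore a first time $t_*\le T$ at which $\Theta_t(\overline B(z,r))$ meets $\partial M$. The hypotheses of Lemma A.1 hold on $[0,t_*]$ with $M_t=M$.

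Points that have merged by time $t_*$ have the same image under $\Phi_F$. We may therefore take
$$A=\{x\in\overline B(z,4r):\|g(\Phi_F(x))-x\|\ge r/2\}.$$
The integral in the theorem is at least $r^2|A|/4$. ∎

### A.2 Proof of Theorem 2.3

Let $F$ have budget $\Lambda$, and write $\varepsilon=d_{L^2_\mu}(\Phi_F,\Psi)$. Extend $F$ by (9), and put $L=\sqrt D\,\mathscr L$ and $K=e^{\sqrt D\Lambda}$.

In the Euclidean case, let $\Theta_t$ be the flow of $F$ and set $a=0$. In the spherical case, set $a(t,x)=\langle F(t,x),x\rangle$ and let $\Theta_t$ be the flow of $F-ax$ on $S^d$. For unit vectors $x,y$,
$$\langle x-y,\,a(t,x)x-a(t,y)y\rangle=\tfrac12\big(a(t,x)+a(t,y)\big)\|x-y\|^2.$$
So in both cases any two distinct free trajectories satisfy
$$\Big|\frac d{dt}\log\|x-y\|+\frac{a(t,x)+a(t,y)}2\Big|\le L.\tag{10}$$

Let $z_1,z_2$ be the two regular points identified by $\Psi$. Let $M^s$ be the set of points of $M$ at geodesic distance at least $s$ from $\partial M$, with $M^s=M$ if the boundary is empty. Fix $s>0$ so small that $M\setminus M^{3s}$ is a collar on which $\Psi=\mathrm{id}$, and $z_1,z_2\in M^{2s}$.

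**Case 1: $\Theta_t(M^s)$ never meets $\partial M$.** Then $\Phi_F=\Theta_T$ on $M^s$. Near $\Psi(z_1)$, choose smooth local inverses $g_1,g_2$ of $\Psi$ with values in disjoint compact neighborhoods of $z_1,z_2$ inside $M^s$. Fix two disjoint closed balls $W,W'$ on which both are defined.

By a change of variables and Chebyshev's inequality, there are $w\in W$ and $w'\in W'$ such that $x_i=g_i(w)$ and $x_i'=g_i(w')$ satisfy
$$\|\Phi_F(x_i)-w\|\le C\varepsilon,\qquad\|\Phi_F(x_i')-w'\|\le C\varepsilon\qquad(i=1,2).$$
Follow the cross-ratio
$$\frac{\|x_1-x_2\|\,\|x_1'-x_2'\|}{\|x_1-x_1'\|\,\|x_2-x_2'\|}$$
along the flow. It is at least $c$ initially. If $\varepsilon$ is below a fixed constant, it is at most $C\varepsilon^2$ at time $T$. The terms involving $a$ in (10) cancel, so it changes by a factor of at most $K^4$. Hence $\varepsilon\ge cK^{-2}$.

In the remaining cases there is a first time $t_*$ at which $\Theta_t(M^s)$ meets $\partial M$, say at $\Theta_{t_*}(x_0)$. Since $\Theta_t$ is an ambient homeomorphism, it maps $\operatorname{int}M^s$ into $\operatorname{int}M$ for $t\le t_*$. In particular, $x_0\in\partial M^s$.

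**Case 2: contact in $\mathbb R^d$.** Apply Theorem 2.1 with $z=x_0$, $r=cK^{-3}$ and $g=\mathrm{id}$. For small $c$, the ball $\overline B(x_0,4r)$ lies in the collar where $\Psi=\mathrm{id}$. Thus $\varepsilon^2\ge cK^{-4d-2}r^{d+2}$.

**Case 3: contact in $S^d$.** We pass to a moving stereographic chart on the time interval $[0,t_*]$.

*The chart.* Fix distinct points $p,q,q'\in M^{2s}$, and write $p_t=\Theta_t(p)$, and similarly $q_t,q_t'$. Stereographic projection $\Pi$ from $p$ satisfies
$$\|\Pi x-\Pi y\|=\frac{2\|x-y\|}{\|x-p\|\,\|y-p\|}\ge\tfrac12\|x-y\|.\tag{11}$$
Choose a piecewise $C^1$ path of rotations $R_t$ with $R_0=I$ and $R_tp_t=p$. Set $J_t=\lambda(t)\,\Pi\circ R_t$, where $\lambda(0)=1$ and $\lambda(t)>0$ is chosen to keep $\|J_tq_t-J_tq_t'\|$ constant.

The maps $\widetilde\Theta_t=J_t\Theta_t\Pi^{-1}$ are homeomorphisms of $\mathbb R^d$. They form the flow of a field $V$ that is piecewise continuous in time and locally Lipschitz in space. By (11), the distance between $\widetilde\Theta_t(\Pi x)$ and $\widetilde\Theta_t(\Pi y)$ is a constant multiple of
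$$\frac{\|\Theta_tx-\Theta_ty\|}{\|\Theta_tx-p_t\|\,\|\Theta_ty-p_t\|}\cdot\frac{\|q_t-p_t\|\,\|q_t'-p_t\|}{\|q_t-q_t'\|}.$$
Each point occurs equally often in the numerator and the denominator, so the terms involving $a$ in (10) cancel again. Thus $V$ satisfies (3) with constant $6L$, and $\widetilde\Theta_t$ is $K^6$-bi-Lipschitz.

*The scale is bounded below.* Choose $\alpha_0>0$ so that every point of $\partial M$ lies on the boundary of an open cap of radius $\alpha_0$ disjoint from $M$. Choose $\rho<\alpha_0$ so small that the part of $M$ in any cap of radius $\rho$ lies in a coordinate ball or half-ball of $M$. Let $\Delta_t$ be the open cap of radius $\rho$ about $p_t$, and set
$$N_t=\Theta_t^{-1}(S^d\setminus\Delta_t).$$
The set $J_t(S^d\setminus\Delta_t)$ has diameter at most $C\lambda(t)$. By (11), it follows that $\operatorname{diam}N_t\le CK^6\lambda(t)$.

The set $N_t$ is not contained in $M^s$. Otherwise $S^d\setminus\Delta_t\subset M$, although the complement of $M$ contains a cap larger than $\Delta_t$.

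The set $N_t$ does meet $M^{2s}$. Otherwise the free flow would carry $M^{2s}$ through $\operatorname{int}M$ into $\Delta_t$, and so would the flow of a sufficiently close smooth field. The collar provides an isotopy of $M$ onto $M^{2s}$. A compact subset of a coordinate ball or half-ball can be isotoped into any nonempty open subset of $M$, by contracting it and then moving it along a path. Concatenating these three isotopies would show that $M$ is shrinkable.

Consequently $N_t$ has geodesic diameter at least $s$, and
$$\lambda(t)\ge cK^{-6}\qquad(t\le t_*).$$

*Applying the lemma.* Put $M_t=J_t(M\setminus\{p_t\})$. Since $p_t\in\operatorname{int}M$, the exterior caps of radius $\alpha_0$ are sent to Euclidean balls. By (11), their radii are at least $\alpha:=cK^{-6}$.

A projected trajectory starting at $y\ne p$ never meets $p_t$, because solutions in the interior are unique backward in time. Its velocity is the free velocity minus a nonnegative multiple of the outer conormal of $M$, and this multiple vanishes in the interior. Since $J_t$ is conformal, the curve $J_ty(t)$ satisfies assumption 1 of Lemma A.1.

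Take $r=cK^{-24}$ with $c$ small. The boundary of $\Pi(M^s\setminus\{p\})$ is smooth and compact, so this set contains a closed ball $\overline B(z,r)$ through $\Pi x_0$. Assumptions 2 and 3 then hold on $[0,t_*]$, and the lemma applies with $K^6$ in place of $K$.

The set $\Pi^{-1}\overline B(z,4r)$ lies in a fixed compact part of the collar, away from $p$. There $\Psi=\mathrm{id}$ and $\Pi$ is bi-Lipschitz with fixed constants. For a small fixed $c'>0$, we may therefore take
$$A=\{\Pi x\in\overline B(z,4r):\|\Phi_F(x)-x\|\ge c'r\}.$$
This gives $\varepsilon^2\ge cK^{-6(4d+2)}r^{d+2}$.

In all three cases $\varepsilon\ge cK^{-C_d}$. ∎

### A.3 Proof of Proposition 2.4

Fix a chart $\kappa:\mathbb R^d\to\operatorname{int}M$. Let $B$ be the image of a closed ball contained in $(0,1)^d$.

**Step 1: gathering the mass.** On the connected manifold $M\setminus\operatorname{int}B$, solve the Neumann problem $\Delta\psi=1$, with outer normal derivative zero on $\partial M$ and equal to the compatible positive constant on $\partial B$. Extend $\nabla\psi$ smoothly over $B$.

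The resulting flow $\varphi_t$ consists of diffeomorphisms of $M$. It maps $B$ into itself for $t\ge0$, and it expands volume at rate one outside $B$. Hence
$$\mu(M\setminus\varphi_{-t}B)\le e^{-t}\mu(M).$$
Small intrinsic balls of radius $\rho$ have volume at least $c\rho^d$. So every point of $M$ is within $Ce^{-t/d}$ of $\varphi_{-t}B$.

**Step 2: rearranging a lattice.** Let $n\ge3$, let $\Gamma=\{0,1/n,\dots,1\}^d$, and let $b:\Gamma\to[0,1]^d$ be arbitrary. We construct a flow map $H$ of budget $C\log n$ with the following property: outside a set of volume $C/n$, each $x\in[0,1]^d$ is sent to within $2/n$ of $b(q)$, where $q\in\Gamma$ is nearest to $x$.

We encode the lattice in one coordinate, a device used for narrow networks by Park et al. (2021). With $m=n+1$, the function $\omega(x)=\sum_im^{1-i}x_i$ separates the points of $\Gamma$ by at least $m^{-d}$. Move each $b(q)$ by at most $1/n$ so that the second coordinates become distinct multiples of $m^{-d}/n$. Three successive shears then send each $q$ to its perturbed target:
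$$x_1\leftarrow\omega(x),\qquad(x_2,\dots,x_d)\leftarrow(x_2,\dots,x_d)+f(x_1),\qquad x_1\leftarrow x_1+\tilde f(x_2).$$
Here $f$ and $\tilde f$ are smooth interpolants, bounded by $C$, with derivatives bounded by $R=n^C$.

The first shear has bounded budget. To realize either of the others, contract the moving coordinates by the factor $R$, apply the shear with its profile divided by $R$, and expand again. This costs $2\log R+C$. The composition of the three shears has Lipschitz constant at most $n^{C_1}$.

Before the shears, run the flow
$$\dot x_i=-\frac{\sin(2\pi nx_i)}{2\pi n}.$$
Its field is $1$-Lipschitz, and $\tan(\pi nx_i)$ decays by the factor $e^{-t}$. Discard the points having a coordinate within $n^{-2}$ of $(\mathbb Z+\frac12)/n$. They have volume at most $2d/n$. After time $C\log n$, every remaining point is within $n^{-C_1-1}$ of its nearest lattice point.

This defines $H$. All trajectories from $[0,1]^d$ stay in a fixed ball, and all the fields used have $C^1$ norm at most $C$ on a larger fixed ball. We may therefore cut them off and transfer them to $M$ through $\kappa$, still with budget $C\log n$.

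**Step 3: composition.** Let $t\ge1$. For $q\in\Gamma$, choose $y_q\in\varphi_{-t}B$ within $Ce^{-t/d}$ of $\Psi(\varphi_{-t}\kappa(q))$, and set $b(q)=\kappa^{-1}\varphi_t(y_q)$. The map
$$\Phi=\varphi_{-t}\circ(\kappa H\kappa^{-1})\circ\varphi_t$$
has budget $C(t+\log n)$.

The maps $\varphi_{\pm t}$ distort lengths and volumes by at most $e^{C_2t}$. Outside a set of measure $C(e^{-t}+e^{C_2t}/n)$, the distance between $\Phi$ and $\Psi$ is therefore at most $C(e^{-t/d}+e^{C_2t}/n)$.

Take $n=\lceil e^{(C_2+1)t}\rceil$. Since $d\ge2$, the $L^2$ error is at most $Ce^{-t/d}$, and the budget is at most $Ct$. Small budgets are covered by enlarging $C$. ∎

### A.4 Proof of Theorem 3.1

We use two classical facts.

- The fields $u-\langle u,x\rangle x$ on $S^d$ are conformal; see, for example, Eschenburg and Mare (2002). Together with their brackets, which span the infinitesimal rotations, they span the Lie algebra of the group $G$ of orientation-preserving Möbius transformations.
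- By the Rashevsky–Chow theorem, any two points of a connected manifold can be joined by finitely many integral curves of a symmetric bracket-generating family of vector fields (Agrachev and Sachkov, 2004, Chapter 5).

Call the endpoint map of a piecewise constant bias a *bias map*. Bias maps are continuous and closed under composition.

A shrinkable domain is not all of $S^d$. Project stereographically from a point $p\in\operatorname{int}M$, chosen to be the center if $M$ is a cap. Rescale so that the obstacle $O=S^d\setminus M$ lies in the unit ball and has a boundary point $\zeta$ with $\|\zeta\|=1$. The outer unit normal $\nu$ of $O$ then satisfies $\nu(\zeta)=\zeta$.

Put $\Omega=\{x:\|x\|>1\}\subset\operatorname{int}M$. For a cap, $\Omega=\operatorname{int}M\setminus\{p\}$. In these coordinates, the biases $\pm p$ generate the free flows $x\mapsto e^{\pm t}x$.

**Lemma A.2.** *Let $B_1,\dots,B_m\subset\Omega$ be disjoint closed balls. There are bias maps that fix $B_2\cup\dots\cup B_m$ pointwise and send $B_1$ into arbitrarily small concentric balls.*

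*Proof.* **Step 1: one push.** Fix a small $\delta\in(0,1/3)$. Let $Q$ be the bias map obtained by applying $-p$ and then $p$, each for time $\log(1+2\delta)$. The free trajectories are $x/\lambda(t)$, where $\lambda$ increases from $1$ to $1+2\delta$ and then returns to $1$.

For a projected trajectory, put $\hat x(t)=\lambda(t)x(t)$. This curve runs from $x$ to $Q(x)$. By conformality, its velocity is almost everywhere a nonnegative multiple of $\nu(x(t))$ when $x(t)\in\partial O$, and it is zero otherwise. In particular, $Q$ fixes every $x$ with $\|x\|>1+2\delta$.

For $s\ge1$, put $c_s=(1+\delta+s)\zeta$. Suppose that $\hat x(t)\in B(c_s,s+\delta)$ and $x(t)\in\partial O$. Then
$$\|x(t)\|\le1,\qquad\langle x(t),\zeta\rangle>(1+2\delta)^{-1}.$$
As $\delta\to0$, the vectors $x(t)$, $\hat x(t)$, $\nu(x(t))$ and $(c_s-\hat x(t))/s$ therefore all tend to $\zeta$, uniformly in $s\ge1$. Fix $\delta$ so small that $\langle\nu(x(t)),c_s-\hat x(t)\rangle>0$ at all such times. It follows that

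(∗) each point of $\overline B(c_s,s)$ is either fixed by $Q$ or moved strictly closer to $c_s$.

The second alternative holds whenever $\hat x$ is not constant. Since $x(t)\notin O$, this is the case for all points of the ball that lie in the open set
$$P=\bigcup_{1\le\lambda\le1+2\delta}\lambda O.$$
Because $\nu(\zeta)=\zeta$, the set $P$ contains $\tau\zeta$ for $1\le\tau<1+2\delta$.

**Step 2: positioning the push.** Let $z$ be the center of $B_1$. Fix $\eta_0>0$ with $4\eta_0$ smaller than the distance from $B_1$ to the other balls. Consider a concentric ball $B'=\overline B(z,\rho)\subset B_1$, and put
$$\eta=\min(\rho,\eta_0),\qquad s=\rho/\eta,\qquad X=B'\cup B_2\cup\dots\cup B_m.$$
Let $S$ be any orientation-preserving similarity of ratio $\eta$ that sends $\overline B(c_s,s)$ onto $B'$. Then $S(\overline B(0,1))$ misses $B'$. The larger ball $S(\overline B(0,1+2\delta))$ lies within $3\eta$ of $B'$, so it misses $B_2,\dots,B_m$.

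Since $d\ge2$, the set $\mathbb R^d\setminus X$ is connected. Hence there is a path of similarities $S_\tau$ from the identity to $S$ such that $S_\tau(\overline B(0,1))$ always misses $X$. To obtain it, shrink the unit ball, move its center along a path to $S(0)$, rotate it, and enlarge it.

Thus the identity and $S^{-1}$ lie in the same component of the open set
$$\mathcal U=\{g\in G:g(X)\subset\operatorname{int}M\}.$$
Apply the Rashevsky–Chow theorem to the right-invariant fields that biases induce on this component. We obtain a piecewise constant bias whose free flow stays in $\mathcal U$ and ends at $S^{-1}$. The trajectories from $X$ do not meet the boundary, so the associated bias map equals $S^{-1}$ on $X$. The reversed bias gives $S$ on $S^{-1}(X)$.

By Step 1, $Q$ maps $S^{-1}(X)$ into itself. Therefore $SQS^{-1}$ agrees on $X$ with a bias map. This map fixes $B_2,\dots,B_m$ pointwise. By (∗), it either fixes a point of $B'$ or moves it strictly closer to $z$, and it moves every point of $B'\cap S(P)$.

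**Step 3: iteration.** As the rotational part of $S$ varies, the open sets $S(P)$ cover the compact shell
$$\rho-\delta\eta/2\le\|x-z\|\le\rho.$$
Choose a finite subcover and compose the corresponding bias maps. No point of $B'$ moves farther from $z$, and each point of the shell is moved by at least one of the maps. By compactness, the distance to $z$ decreases on the shell by at least a fixed positive amount.

Some iterate of this composition therefore sends $B'$ into $\overline B(z,\rho-\delta\eta/2)$. Repeating the construction produces radii that follow the recursion $\rho\mapsto\rho-\frac\delta2\min(\rho,\eta_0)$, and these tend to zero. ∎

**Lemma A.3.** *Let $B_1,\dots,B_m\subset\Omega$ be disjoint closed balls, and let $W_1,\dots,W_m\subset\Omega$ be nonempty open sets. Some bias map sends each $B_i$ into $W_i$.*

*Proof.* Let $z_i$ be the centers. Choose distinct points $y_i\in W_i$, different from all the centers. Join $z_i$ to $y_i$ by a path $\gamma_i\subset\Omega$ that avoids $z_j$ and $y_j$ for $j\ne i$.

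Choose $\rho>0$ so small that $\overline B(y_i,\rho)\subset W_i$, and that every closed $\rho$-ball centered on $\gamma_i$ lies in $\Omega$ and misses $\overline B(z_j,\rho)\cup\overline B(y_j,\rho)$ for $j\ne i$. By Lemma A.2, first send every $B_i$ into $B(z_i,\rho/2)$.

Now move these sets one at a time. Suppose the $i$-th set lies in $B(w,\rho/2)$ with $w\in\gamma_i$. For $w'\in\gamma_i$ with $\|w-w'\|\le\rho/2$, the set lies in $\overline B(w',\rho)$. Lemma A.2 sends it into $B(w',\rho/2)$ while fixing the other sets. Finitely many such steps reach $y_i$. ∎

*Proof of Theorem 3.1.* If $M$ is a cap, put $h=\mathrm{id}$. Otherwise, take an isotopy $h_t:M\to M$ with $h_0=\mathrm{id}$ and $h_1(M)\subset\Omega$, and put $h=h_1$. Extend its velocity to a smooth time-dependent tangent field on $S^d$, of some budget $\Lambda_1$.

The curves $t\mapsto h_t(x)$ stay in $M$, so they solve (1) for this field. Their reversals solve (1) for the reversed field. Thus $h$ on $M$, and $h^{-1}$ on $h(M)$, are each realized with budget $\Lambda_1$.

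Let $\Psi$ be measurable and let $\varepsilon>0$. By Lusin's theorem, $\Psi$ is uniformly continuous on a compact set $Y$ with $\mu(M\setminus Y)<\varepsilon$. By Vitali's covering theorem, there are finitely many disjoint closed balls $B_i\subset\Omega\cap h(\operatorname{int}M)$ such that
$$\mu\Big(M\setminus\bigcup_ih^{-1}(B_i)\Big)<\varepsilon$$
and $\Psi$ has oscillation less than $\varepsilon$ on each $Y\cap h^{-1}(B_i)$.

Choose nonempty open sets $W_i\subset\Omega\cap h(\operatorname{int}M)$ so that every point of $h^{-1}(W_i)$ is within $2\varepsilon$ of every value of $\Psi$ on $Y\cap h^{-1}(B_i)$. Run the flow realizing $h$, then the bias map of Lemma A.3, and then the reversed flow.

The resulting endpoint map $\Phi$ is within $2\varepsilon$ of $\Psi$ outside a set of measure at most $2\varepsilon$. Hence
$$d_{L^2_\mu}(\Phi,\Psi)^2\le4\varepsilon^2\mu(M)+2\varepsilon(\operatorname{diam}M)^2.$$
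This map has budget $2\Lambda_1+1$, which does not depend on $\Psi$ or $\varepsilon$. For a cap, the first and last stages are absent, and the budget is zero. ∎
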